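# Unimodality and the cost of MAP estimation in Bayesian matrix normal graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bayesian matrix normal graphical model of Kundu and Risk (2021) combines a graphical lasso prior on a brain network with an inverse-Wishart prior, having $b$ degrees of freedom, on the temporal covariance. Its maximum a posteriori (MAP) algorithm is known to reach a stationary point. We determine how far this guarantee can be strengthened. For $n$ subjects, $T$ scans and $v$ regions, put $r=nTv^2/(nv+b+T+1)$. If $r\le1$, the posterior has one stationary point for all nondegenerate data, and the algorithm finds it. If $r>1$ and $T\ge nv$, this fails for some data. For one subject and $T>v$, there can be $2^{\lfloor cr\rfloor}$ modes. If moreover $r$ grows as a power of $v$, MAP estimation to inverse-polynomial accuracy is NP-hard, and under the exponential time hypothesis it cannot be done in time $\exp\{o(r/\log^4r)\}$. In that setting a new randomized algorithm nearly matches the bound, using $\exp\{O(r\log v)\}$ convex programs on polynomially conditioned inputs. The negative results are worst case over the data.

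**KEYWORDS**
computational lower bounds, inverse-Wishart prior, matrix normal graphical models, multimodality, precision matrix estimation

## 1 | INTRODUCTION

Brain networks are often estimated from the precision matrix of regional fMRI signals. Successive scans are dependent, and matrix normal models account for this by estimating a temporal covariance along with the network. The price is a loss of convexity. With the temporal covariance fixed, the network solves a graphical lasso (Friedman *et al.*, 2008), but the joint problem is not convex.

Without a sparsity penalty the difficulty is only apparent. Wiesel (2012) showed that the Kronecker negative log-likelihood is geodesically convex, and Franks *et al.* (2021) used this geometry to prove fast convergence of alternating minimization given enough samples. Zhang *et al.* (2013) found convex formulations for certain elliptical models with a known chordal graph. These arguments do not cover an $\ell_1$ penalty. For penalized matrix normal models, Allen and Tibshirani (2010) proved convergence to a stationary point. Tsiligkaridis *et al.* (2013) obtained convergence to a local optimum, as well as error rates under sparsity and eigenvalue assumptions.

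Kundu and Risk (2021) proposed a scalable alternative that penalizes only the network and gives the temporal covariance an inverse-Wishart prior. Their Lemma 2 yields a stationary point, and they note that global optimality is not guaranteed. Their consistency theorem concerns the MAP estimator, takes $n=1$, and asks that the degrees of freedom satisfy $b>v$. Since a very concentrated prior leads back to the graphical lasso, one may hope that such a condition also makes the MAP computable.

We show that a guarantee for all data requires $b$ of order $nTv^2$ when $T\ge v$, and we find the exact threshold. For one subject we then determine the cost of a weaker prior, up to logarithmic factors in the exponent and assuming the exponential time hypothesis (ETH). When $b\asymp T$ the cost is $\exp(v^{2+o(1)})$, the same scale as the number of graphs on $v$ nodes. We know of no earlier threshold or complexity bound in terms of $b$. Proofs are in the Appendices.

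## 2 | METHODOLOGY

### 2.1 | Model and objective

Let $X_1,\dots,X_n$ be independent $T\times v$ matrices with $\mathrm{vec}(X_i)\sim N(0,\Omega^{-1}\otimes\mathcal K)$, where $v\ge2$. Let $\mathcal K\sim\mathcal{IW}(b,D)$ with $b>T-1$ and $D\succ0$. As in the MAP procedure of Kundu and Risk, the prior on $\Omega\succ0$ is flat on the diagonal and Laplace off it.

Write $\Phi(\Omega)=\sum_iX_i\Omega X_i^T$ and $|\Omega|_{\rm off}=\sum_{j\ne l}|\omega_{jl}|$. Given $\Omega$, the posterior is maximized at $\mathcal K=\{D+\Phi(\Omega)\}/(nv+b+T+1)$. After this substitution, $2/(nT)$ times the negative log posterior equals a constant plus

$$F(\Omega)=-\log\det\Omega+a\log\det\{D+\Phi(\Omega)\}+\lambda|\Omega|_{\rm off},\tag{1}$$

where $\lambda>0$ is the rescaled tuning parameter and

$$a=\frac{nv+b+T+1}{nT},\qquad r=\frac{v^2}{a}.$$

A *mode* is a local minimizer of $F$. Put $G(\Omega)=a\sum_iX_i^T\{D+\Phi(\Omega)\}^{-1}X_i$. One cycle of block coordinate descent linearizes the concave middle term of (1):

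$$\Omega^+=\arg\min_{\Omega'\succ0}\ \big[-\log\det\Omega'+\mathrm{tr}\{G(\Omega)\Omega'\}+\lambda|\Omega'|_{\rm off}\big].\tag{2}$$

Its fixed points are the *stationary points*. They are characterized by the first relation below, which implies the second:

$$\Omega^{-1}=G(\Omega)+\lambda Z\ \text{ for some }Z\in\partial|\Omega|_{\rm off},\qquad \mathrm{tr}\{G(\Omega)\Omega\}=v-\lambda|\Omega|_{\rm off}.\tag{3}$$

Throughout, $\|\cdot\|$ is the spectral or Euclidean norm, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, and $J$ is a matrix of ones. The letters $c,C$ denote positive absolute constants.

### 2.2 | Reduced form for one subject

If $n=1$, then $a>2$. If also $X=X_1$ has rank $v$, set $A=(X^TD^{-1}X)^{-1}$. Up to a constant,

$$F(\Omega)=f_A(\Omega)+\lambda|\Omega|_{\rm off},\qquad f_A(\Omega)=-\log\det\Omega+a\log\det(A+\Omega).\tag{4}$$

Every $A\succ0$ arises when $T\ge v$, from $X=D^{1/2}UA^{-1/2}$ with $U^TU=I$. We measure conditioning by

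$$L=v+\|A^{-1}\|\,(\|A\|+1/\lambda).$$

**Lemma 1.** *Let $a>1$.*

*(i) The function $f_A$ has compact sublevel sets and is minimized at $A/(a-1)$.*

*(ii) If $a\ge2$, every stationary point of (4) has $\omega_{jj}\le\max(v/\lambda,\|A\|)$ for all $j$.*

*(iii) If $e^{-\xi}A\preceq A'\preceq e^{\xi}A$, then $|f_A-f_{A'}|\le av\xi$ everywhere.*

*(iv) With $\check Q=Q-R^TP^{-1}R$ and $\hat Q=Q-R^T(A_1+P)^{-1}R\succeq\check Q$,*

$$f_{A_1\oplus A_2}\begin{pmatrix}P&R\\R^T&Q\end{pmatrix}=f_{A_1}(P)+f_{A_2}(\hat Q)+\log\frac{\det\hat Q}{\det\check Q}.$$

### 2.3 | Computational algorithm

To minimize (4) within $\delta\in(0,1]$, we run (2) on thin random slices. Put $\Theta=A^{-1/2}\Omega A^{-1/2}$, $\tau=5\sqrt r$, $\zeta=\sqrt{\delta/10}$ and $s=\lceil C(1+r)\rceil$.

1. Draw a map $\mathcal A$ consisting of $s$ independent standard Gaussian linear functionals on the symmetric $v\times v$ matrices.
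2. Let $U$ range over the $v\times\lfloor2v/a\rfloor$ matrices whose entries lie on a grid of mesh $L^{-C}$ in $[-L^2,L^2]$. Put $B=I/2+UU^T$, and use the coordinates $Y=\sqrt a\,B^{-1/2}\Theta B^{-1/2}$.
3. Let $z$ range over a $\zeta$-net of the ball of radius $2\tau\sqrt s$ in $\mathbb R^s$. Form the convex set
$$\mathcal C_{U,z}=\{Y\succ0:\ I+\Theta\succeq B,\ \mathrm{tr}\,Y\le\tau,\ \|\mathcal AY-z\|\le2\zeta\}.$$
4. If this set is nonempty, start anywhere in it and run $\lceil C\log(2+\tau/\zeta)\rceil$ steps of (2), each restricted to the set and solved within $\zeta^2$. Store the last iterate.
5. Return the stored matrix with the smallest $F$.

Searching over a few nonconvex coordinates is classical in quadratic programming (Vavasis, 1992). Here the directions of negative curvature depend on the unknown solution. We handle this with the Gaussian width method of Gordon (1988), as used for inverse problems by Chandrasekaran *et al.* (2012).

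## 3 | THEORETICAL PROPERTIES

We use the following conditions.

(**A1**): No region has an identically zero series in all subjects.

(**A2**): $n=1$, $T>v$, and $X$ has rank $v$.

(**A3**): $D=bI$. The integers $T$ and $b$ are polynomially bounded functions of $v$, computable in time polynomial in $v$, and $r\asymp v^\beta$ for a fixed $\beta\in(0,2]$.

Condition (A3) amounts to $b\asymp Tv^{2-\beta}$. Together with (A2), it implies condition (C4) of Kundu and Risk on the prior.

**Theorem 1** (Exact threshold).

*(i) Suppose $r\le1$, that is, $b\ge nTv^2-nv-T-1$. For all data satisfying (A1) and all $\lambda>0$, $F$ has exactly one stationary point. It is the global minimizer, and (2) converges to it from every start.*

*(ii) Suppose $r>1$ and $a\lfloor T/v\rfloor>1$; the latter is automatic if $T\ge nv$. Then there are data satisfying (A1), and a $\lambda>0$, for which $I$ is a strict local minimizer while every global minimizer has a nonempty graph.*

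Call $\Omega,\Omega'$ *$\xi$-separated* if some eigenvalue $x$ of $\Omega^{-1}\Omega'$ has $|\log x|\ge\xi$.

**Theorem 2** (Number of modes). *Assume (A2).*

*(i) For every $v,T,b,D$, some $X$ and $\lambda$ with $L\le v^C$ give at least $2^{\lfloor cr\rfloor}$ pairwise $v^{-C}$-separated modes.*

*(ii) For all $X$, $\lambda$ and $\xi\in(0,1]$, there are at most $(L/\xi)^{C(1+r)}$ pairwise $\xi$-separated stationary points.*

ETH states that 3-SAT on $N$ variables cannot be solved in time $2^{o(N)}$.

**Theorem 3** (Lower bound). *Assume (A2) and (A3). For a sufficiently large absolute constant $C$, consider the following problem: given rational $X,\lambda$ with $L\le v^C$, find $\Omega$ with $F(\Omega)\le\min F+v^{-C}$. This problem is NP-hard. Under ETH it cannot be solved in time $\exp\{o(r/\log^4r)\}$. Under the randomized form of ETH, the same holds for randomized algorithms.*

Let $\mathcal S(\Omega,\Omega_*)=\mathrm{tr}(\Omega_*^{-1}\Omega)-\log\det(\Omega_*^{-1}\Omega)-v$ denote Stein's loss.

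**Theorem 4** (Upper bound). *Assume (A2). The algorithm of Section 2.3 solves at most $(L/\delta)^{C(1+r)}$ convex programs. For each stationary point $\Omega_*$, with probability at least $1/2$ it stores a matrix $\Omega$ satisfying*

$$F(\Omega)\le F(\Omega_*)+\delta,\qquad \mathcal S(\Omega,\Omega_*)\le\delta.$$

*In particular, its output is within $\delta$ of $\min F$ with probability at least $1/2$.*

For the problem in Theorem 3, the upper exponent is $O(r\log v)$. The two exponents thus differ by a factor $O(\log^5v)$.

## 4 | DISCUSSION

The stationary point guarantee of Kundu and Risk becomes a global guarantee for all data only under an extremely concentrated prior. Their application has $T=1200$ and $v=360$. For one subject, the threshold is $b\approx1.6\times10^8$. For their group of 149 subjects it is $b\approx2.3\times10^{10}$, and Theorem 1(ii) gives a counterexample for every $b$ from 4760 up to that value.

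These results do not say that the algorithm fails on typical fMRI data. The instances in Theorems 2 and 3 have polynomially large condition numbers, so they lie outside the bounded eigenvalue class used in the consistency theory. Their modes differ by polynomially small amounts. The example in Theorem 1(ii), however, has bounded condition number when $n=1$ and $b\asymp T$.

Three questions remain: the complexity under bounded eigenvalues, matching bounds for growing $n$, and the cost of posterior sampling.

## APPENDIX A | PROOFS OF LEMMA 1 AND THEOREM 1

**Proof of Lemma 1.** If $x_l$ are the eigenvalues of $(a-1)A^{-1}\Omega$, then

$$f_A(\Omega)-f_A\{A/(a-1)\}=\sum_l\Big[a\log\Big(1+\frac{x_l-1}{a}\Big)-\log x_l\Big].\tag{5}$$

Each summand is minimized at 1 and diverges at $0$ and $\infty$, which proves (i). Part (iii) follows from monotonicity of the determinant, and (iv) from Schur's formula.

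For (ii), put $y=\Omega e_j/\sqrt{\omega_{jj}}$ and $\mu=\sum_{l\ne j}|\omega_{jl}|$. By (3), $\mu\le v/\lambda$. By (3) and Cauchy–Schwarz,

$$1=a\,y^T(A+\Omega)^{-1}y+\lambda y^TZy\ge\frac{a\,\omega_{jj}}{A_{jj}+\omega_{jj}}+\lambda\Big(2\mu-\frac{\mu^2}{\omega_{jj}}\Big).$$

If $\omega_{jj}>v/\lambda$, the last term is nonnegative, so $\omega_{jj}\le A_{jj}/(a-1)$. ∎

We use two further facts. First, $x\mapsto f_A(\mathrm{diag}\,e^x)$ is convex, because $\det(A+\mathrm{diag}\,e^x)$ is a positive combination of exponentials of linear forms. Second, let $0\prec G\prec aI$ and $A=aG^{-1}-I$. At $I$, the function $f_A$ has gradient $G-I$ and Hessian

$$q(\Delta)=\|\Delta\|_F^2-a^{-1}\mathrm{tr}(G\Delta G\Delta).$$

For diagonal $\Delta$,

$$q(\Delta)\ge\big(1-a^{-1}\|G\|\max_jG_{jj}\big)\|\Delta\|_F^2.\tag{6}$$

**Proof of Theorem 1(i).** Suppose $\Omega_1\ne\Omega_2$ are stationary. Put

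$$H=\Omega_1^{-1/2}(\Omega_2-\Omega_1)\Omega_2^{-1/2},\qquad V_{ji}=\{D+\Phi(\Omega_j)\}^{-1/2}X_i\Omega_j^{1/2}.$$

By (3), $\sum_i\|V_{ji}\|_F^2=(v-\lambda|\Omega_j|_{\rm off})/a$. Subtract the two stationarity equations and pair with $\Omega_2-\Omega_1$. Monotonicity of the subdifferential, followed by Cauchy–Schwarz, gives

$$\|H\|_F^2\le a\Big\|\sum_iV_{1i}HV_{2i}^T\Big\|_F^2\le\frac{(v-\lambda|\Omega_1|_{\rm off})(v-\lambda|\Omega_2|_{\rm off})}{a}\,\|H\|^2.\tag{7}$$

Since $a\ge v^2$, both $\Omega_j$ must be diagonal and $H$ must have rank one. Thus $H$ is a multiple of some $e_le_l^T$. The diagonal of (3) gives $\sum_i\|V_{ji}e_l\|^2=1/a$. The first inequality in (7) then yields $1\le1/a$, a contradiction.

For existence, $S=\sum_iX_i^TD^{-1}X_i$ has a positive diagonal by (A1). We have

$$\det\{D+\Phi(\Omega)\}\ge(1+\mathrm{tr}\,S\Omega)\det D,\qquad \mathrm{tr}\,S\Omega+\|S\|\,|\Omega|_{\rm off}\ge\min_jS_{jj}\;\mathrm{tr}\,\Omega.$$

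Hence $F(\Omega)\ge-\log\det\Omega+a\log(1+\mathrm{tr}\,\Omega)-\text{const}$. As $a>v$, the sublevel sets are compact and a minimizer exists.

Concavity of the middle term of (1) and optimality in (2) give $F(\Omega)-F(\Omega^+)\ge\mathcal S(\Omega,\Omega^+)$. The iterates therefore stay in a compact set and their increments tend to zero. Every limit point satisfies (3), so it is the minimizer. ∎

**Proof of Theorem 1(ii).** Let $g$ be the least integer with $ga>1$. Then $g\le\min(n,\lfloor T/v\rfloor)$ and $ga\le\max(a,2)<v^2$. For $i\le g$, take $X_i=D^{1/2}U_iA^{-1/2}$, where $(U_1,\dots,U_g)$ has orthonormal columns. Set the other $X_i$ to zero. This gives (4) with $ga$ in place of $a$, so it suffices to treat (4) with $1<a<v^2$.

Choose $\sqrt a<w<\min(a,v)$, and put

$$\rho=\frac{w-1}{v-1},\qquad G=(1-\rho)I+\rho J,\qquad A=aG^{-1}-I.$$

Then $0\prec G$ and $\|G\|=w<a$. For $\lambda>\rho$,

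$$F(I+\Delta)-F(I)\ge(\lambda-\rho)|\Delta|_{\rm off}+\tfrac12q(\Delta)-O(\|\Delta\|_F^3).$$

By (6), $I$ is a strict local minimizer. By convexity in logarithmic coordinates, it also minimizes $F$ among diagonal matrices.

At $\lambda=\rho$, however,

$$F(I-tJ/v)-F(I)=-\log(1-t)+a\log(1-tw/a)+(w-1)t=\frac{t^2}{2}\Big(1-\frac{w^2}a\Big)+O(t^3).$$

This is negative for some small $t>0$, and remains negative for $\lambda$ slightly above $\rho$. For such $\lambda$, no diagonal matrix is a global minimizer. ∎

When $a>2$ is bounded and $v$ is large, the choice $w=1.2\sqrt a$ gives $A$ a bounded condition number.

## APPENDIX B | PROOFS OF THEOREMS 2(i) AND 3

The construction pairs the nodes. By the identity $|x+y|+|x-y|=2\max(|x|,|y|)$, the penalty is then constant on a small box whose dimension can be of order $r$. We make the rest of the objective concave to leading order on this box, and show that the box determines the global minimum.

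### B.1 | Construction

Let $a>2$, $m=\lceil60\sqrt a\rceil$, $k\ge2$ and $p=km$, with $2p\le v$. Split $\{1,\dots,k\}$ into two sides. Let $E$ be the adjacency matrix of a graph whose edges all join the two sides. Let $\Gamma$ be that of a graph with no edge joining the two sides. Put

$$\lambda=0.96,\qquad\eta=1/(20k^4),\qquad M=I_k-\eta\Gamma,\qquad\Pi=J_m/m,\qquad\mathbf E=E\otimes J_m,$$

$$G=1.2\sqrt a\,M\otimes\Pi+\theta I_k\otimes(I_m-\Pi),\qquad A_1=aG^{-1}-I.$$

Here $\theta\in[0.02,0.05]$ is chosen so that $G_{jj}=0.04=1-\lambda$. Then

$$0.02I\preceq G\preceq0.9aI,\qquad I/9\preceq A_1\preceq50aI,\qquad aA_1^{-1}\preceq10G.\tag{8}$$

Let $\epsilon=v^{-C_0}$ for a large absolute constant $C_0$. Write $O^*(x)$ for a scalar or matrix of norm at most $v^Cx$, where $C$ does not depend on $C_0$. Note that $a\le v^2$. For any $d\in[2k,2k+2]^p$, define

$$Q_0=\epsilon(\mathrm{diag}\,d+E\otimes\Pi),\qquad A_2=a(Q_0^{-1}+\lambda I-2\lambda\mathbf E)^{-1}-Q_0.$$

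The eigenvalues of $Q_0$ lie in $[k\epsilon,4k\epsilon]$, and $A_2=(a-1)Q_0+O^*(\epsilon^2)\succ0$.

With $\mathcal O=2^{-1/2}\begin{pmatrix}I&I\\I&-I\end{pmatrix}$, take $A=\mathcal O(A_1\oplus A_2)\mathcal O$. Write a general precision matrix on these $2p$ nodes as

$$\Omega=\mathcal O\begin{pmatrix}P&R\\R^T&Q\end{pmatrix}\mathcal O.$$

Its four blocks are $(P+\sigma'R+\sigma R^T+\sigma\sigma'Q)/2$ with $\sigma,\sigma'=\pm1$. Consequently

$$|\Omega|_{\rm off}\ge\sum_j|P_{jj}-Q_{jj}|+2\sum_{i\ne j}\max(|P_{ij}|,|Q_{ij}|),\tag{9}$$

with equality if $R=0$.

Let $\mathcal H$ be the box of symmetric $k\times k$ matrices $h$ with $|h_{ss'}|\le E_{ss'}$. Let $\Omega[h]$ have $P=I+\epsilon h\otimes\Pi$, $R=0$ and $Q=Q_0$. Put

$$\psi(h)=q(h\otimes\Pi)=\|h\|_F^2-1.44\,\mathrm{tr}(MhMh).$$

The penalty of $\Omega[h]$ is constant on $\mathcal H$, and $G$ vanishes on the support of $\mathbf E$. Hence

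$$F(\Omega[h])-F(\Omega[0])=\tfrac12\epsilon^2\psi(h)+O^*(\epsilon^3).\tag{10}$$

**Lemma 2.** *For $C_0$ large enough:*

*(i) $\min F=F(\Omega[0])+\tfrac12\epsilon^2\min_{\mathcal H}\psi+O^*(\epsilon^3)$.*

*(ii) If $\Gamma=0$, there is a mode for each vertex of $\mathcal H$, and these modes are pairwise $\epsilon/4$-separated.*

**Proof.** *Step 1: a local lower bound.* Set

$$\Delta=P-I,\quad\tilde R=RQ_0^{-1/2},\quad\tilde Q=Q_0^{-1/2}(Q-Q_0)Q_0^{-1/2},\quad\Xi=\begin{pmatrix}\Delta&\tilde R\\\tilde R^T&\tilde Q\end{pmatrix}.$$

Let $W=G\oplus W_2$, where $W_2=I+\lambda Q_0^{1/2}(I-2\mathbf E)Q_0^{1/2}=I+O^*(\epsilon)$. Then

$$f_A(\Omega)-f_A(\Omega[0])=-\log\det(I+\Xi)+a\log\det(I+W\Xi/a).$$

Expand this for $\|\Xi\|_F\le1/2$. The remainder after two terms is $O^*(\|\Xi\|_F^3)$.

The linear term is $\langle G-I,\Delta\rangle+\lambda\langle I-2\mathbf E,Q-Q_0\rangle$. Add the change in the penalty, using (9) and $|P_{jj}-Q_{jj}|\ge P_{jj}-Q_{jj}$. The diagonal contributions cancel, leaving at least

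$$\sum_{i\ne j}\big[G_{ij}P_{ij}+2\lambda\{\max(|P_{ij}|,|Q_{ij}|)-\mathbf E_{ij}Q_{ij}\}\big]\ \ge\ u:=\sum_{i\ne j}(|P_{ij}|-\mathbf E_{ij}|Q_{ij}|)_+.$$

Here we used $|G_{ij}|\le0.04$ and $G_{ij}\mathbf E_{ij}=0$.

By (8), the quadratic term is at least $q(\Delta)/2+(\|\tilde R\|_F^2+\|\tilde Q\|_F^2)/20$. Let $\Delta_d$ be the diagonal part of $\Delta$, and put $t^2=\|\Delta_d\|_F^2+\|\tilde R\|_F^2+\|\tilde Q\|_F^2$. Clipping the off-diagonal entries gives

$$\Delta=\Delta_d+\epsilon H+V,\qquad|H_{ij}|\le\mathbf E_{ij}/m,\qquad V=O^*(u+\epsilon t).$$

The matrix $G$ is block diagonal with respect to the two sides, while $H$ only joins different sides. So $GHG$ has zero diagonal, and

$$q(\Delta)=q(\Delta_d)+\epsilon^2q(H)+O^*\{(u+\epsilon t)(u+t+\epsilon)\}.$$

By (6), $q(\Delta_d)\ge0.9\|\Delta_d\|_F^2$.

Define $h\in\mathcal H$ by $h\otimes\Pi=(I\otimes\Pi)H(I\otimes\Pi)$. Since $G$ commutes with the projection $I\otimes\Pi$, the form $q(H)$ splits over the corresponding blocks of $H$. Each block other than $h\otimes\Pi$ contributes at least $1-\theta\|G\|/a>0$ times its squared norm. Thus $q(H)\ge\psi(h)$.

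Finally, $\Xi=O^*(u+t+\epsilon)$. Suppose $\|\Xi\|_F\le v^{-C_1}$, and choose first $C_1$ and then $C_0$ large. Every error term is then absorbed by $u/2+t^2/40$ or is $O^*(\epsilon^3)$. We obtain

$$F(\Omega)-F(\Omega[0])\ge\tfrac12\epsilon^2\psi(h)+\frac u2+\frac{t^2}{40}-O^*(\epsilon^3).\tag{11}$$

*Step 2: every global minimizer lies in this neighborhood.* Let $\Omega$ be a global minimizer. By Lemma 1(ii) and (8), $\|P\|=O^*(1)$ and $P\preceq\kappa A_1$ with $\kappa=O^*(1)$. In the notation of Lemma 1(iv), it follows that

$$R^TP^{-1}R\preceq(1+\kappa)(\hat Q-\check Q),\qquad Q\preceq(1+\kappa)\hat Q.\tag{12}$$

By (8), the gradient of $a\log\det(A_1+\cdot)$ has entries at most $0.4$ in absolute value. Hadamard's inequality and convexity in logarithmic diagonal coordinates give

$$f_{A_1}(P)\ge f_{A_1}(I)-\lambda\sum_j\log P_{jj}-0.4|P|_{\rm off}.$$

Let $x_l$ be the eigenvalues of $(a-1)A_2^{-1}\hat Q$, and put $\chi(x)=\log\{(1+x)^2/(4x)\}\ge0$. The summands in (5) increase with $a$ for fixed $x_l$, so

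$$f_{A_2}(\hat Q)\ge\min f_{A_2}+\sum_l\chi(x_l).$$

On the other hand, $F(\Omega)\le F(\Omega[0])=f_{A_1}(I)+\min f_{A_2}+\lambda p+O^*(\epsilon)$. Combining these bounds with Lemma 1(iv) and (9) gives

$$\tfrac12|P|_{\rm off}+\lambda|Q|_{\rm off}+\sum_l\chi(x_l)+\log\frac{\det\hat Q}{\det\check Q}+\lambda\Lambda\le O^*(\epsilon),\tag{13}$$

where $\Lambda=\sum_j(|P_{jj}-Q_{jj}|-1-\log P_{jj})$.

To bound $\Lambda$, let $\varphi(x)=x$ for $x\le1$ and $\varphi(x)=1+\log x$ for $x>1$. For $x,y>0$ we have $|y-x|-1-\log y\ge-\varphi(x)$. The function $\mathrm{tr}\,\varphi$ is concave and its gradient has spectral norm at most 1. Therefore

$$-\Lambda\le\sum_j\varphi(Q_{jj})\le\mathrm{tr}\,\varphi(Q)+|Q|_{\rm off}.$$

By (12), $\mathrm{tr}\,\varphi(Q)\le\sum_l\varphi(\epsilon'x_l)$ for some $\epsilon'=O^*(\epsilon)$, and we may assume $\epsilon'\le1/12$. For $x\le12$, we have $\varphi(\epsilon'x)\le12\epsilon'$. For $x>12$, we have $\varphi(\epsilon'x)\le\log(x/4)\le\chi(x)$. Hence

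$$-\Lambda\le|Q|_{\rm off}+\sum_l\chi(x_l)+O^*(\epsilon).$$

Since $\lambda<1$, (13) shows that $|P|_{\rm off}$, $\sum_l\chi(x_l)$ and $\log(\det\hat Q/\det\check Q)$ are all $O^*(\epsilon)$. Thus $\hat Q=Q_0+O^*(\epsilon^{3/2})$ and $\hat Q-\check Q=O^*(\epsilon^2)$. By (12), $R=O^*(\epsilon)$ and $Q=Q_0+O^*(\epsilon^{3/2})$.

Returning to (13) gives $\sum_j(P_{jj}-1-\log P_{jj})=O^*(\epsilon)$. Altogether $\Xi=O^*(\sqrt\epsilon)$, so (11) applies when $C_0$ is large. With (10), this proves (i).

*Step 3: modes.* If $\Gamma=0$, then $\psi(h)=-0.44\|h\|_F^2$, which every vertex of $\mathcal H$ minimizes. Fix a vertex $\sigma$. Let $\bar P_{ss'}$ be $m^{-1}$ times the sum of the entries in block $(s,s')$ of $P$. Minimize $F$ over the compact set

$$\|\Xi\|_F\le v^{-C_1},\qquad\sigma_{ss'}\bar P_{ss'}\ge0\ \text{ whenever }E_{ss'}=1.$$

This set contains $\Omega[\sigma]$. By (10) and (11), a minimizer has $u+t^2=O^*(\epsilon^3)$ and $\psi(h)\le\psi(\sigma)+O^*(\epsilon)$. Hence $\Xi=O^*(\epsilon)$, and $\bar P_{ss'}=\epsilon\sigma_{ss'}+O^*(\epsilon^2)$ on the support of $E$.

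No constraint is active, so the minimizer is a mode. These modes have spectral norm at most 2 and differ by at least $\epsilon$ in that norm, which gives the separation. ∎

If $2p<v$, replace $A$ by $A\oplus\nu I$ with $\nu=1/(A^{-1})_{11}$. By Lemma 1(iv), the enlarged objective is at least $F(\Omega_{11})+\min f_{\nu I}$, where $\Omega_{11}$ is the leading block. Equality holds at $\Omega_{11}\oplus\nu I/(a-1)$. Padding therefore preserves the modes and shifts the minimum by a known constant. The resulting instance has $L=O^*(1/\epsilon)$.

**Proof of Theorem 2(i).** For bounded $r$ the claim is trivial once $c$ is small. Otherwise take $k=\lfloor v/(2m)\rfloor\asymp\sqrt r$ and $\Gamma=0$, and let $E$ be a balanced complete bipartite graph. The box $\mathcal H$ has $2^{\lfloor k^2/4\rfloor}$ vertices, and Lemma 2(ii) applies. ∎

### B.2 | Encoding maximum cut

Encoding a cut problem as concave minimization over a box is standard. The issue here is to use nearly $k^2$ variables, although the couplings come from a $k\times k$ matrix. Write $\square$ for the Cartesian product of graphs.

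**Lemma 3.** *Given a graph $\mathcal G$ of bounded degree on $N\ge2$ vertices, one can construct in polynomial time graphs $\Gamma_1,\Gamma_2$ on $O(\sqrt N\log^2N)$ vertices, and an induced subgraph $\mathcal G'$ of $\Gamma_1\square\Gamma_2$, such that $\mathcal G'$ is $\mathcal G$ with every edge replaced by a path of odd length.*

**Proof.** Put $\ell=\lceil\log_4N\rceil$, and place the vertices at distinct points of the hypercube $\mathcal Q_{2\ell}=\mathcal Q_\ell\square\mathcal Q_\ell$. By the routing theorem of Beneš (1965), any permutation of this cube factors, in polynomial time, into $4\ell-1$ permutations that each move every point by at most one edge.

Split the edges of $\mathcal G$ into $O(1)$ matchings and route the corresponding involutions. After removing loops, we have a path for each edge, and each cube vertex lies on $O(\ell)$ paths.

Greedily color the steps of these paths with colors $1,\dots,j$, where $j=O(\ell)$, so that steps sharing an endpoint have different colors. In $\mathcal Q_{2\ell}\square K_{j+1}$, put each step in the layer of its color and the vertices of $\mathcal G$ in layer 0. Use edges of the complete graph $K_{j+1}$ to join consecutive steps and to attach the ends. The paths are now internally disjoint. So the product of $\mathcal Q_\ell\square K_{j+1}$ and $\mathcal Q_\ell$ contains a subdivision of $\mathcal G$, and each factor has $O(2^\ell\ell^2)$ edges.

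Form $\Gamma_1,\Gamma_2$ by replacing every edge of each factor with two new paths, of lengths 2 and 3. Each edge of the subdivision can follow either path, so we can make all total lengths odd. Every selected vertex has at least one old coordinate, and the old vertices of a factor are now nonadjacent. The selected subgraph is therefore induced. ∎

**Proof of Theorem 3.** For some fixed degree bound, maximum cut on $N$ vertices is NP-hard and, under ETH, has no $2^{o(N)}$ algorithm. This follows from the linear-size reductions of Papadimitriou and Yannakakis (1991) and the sparsification lemma of Impagliazzo *et al.* (2001). Replacing an edge by a path of odd length $j$ raises the maximum cut by $j-1$. It therefore suffices to find the maximum cut of $\mathcal G'$.

Take $\Gamma$ to be the disjoint union of $\Gamma_1$ and $\Gamma_2$. Let $E$ join $s$ to $s'$ exactly when $(s,s')$ is a vertex of $\mathcal G'$. By (A3), we can choose $v$ polynomial in $N$ with $2km\le v$ and $r\asymp N\log^4N$.

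Since $1.44\lambda_{\min}(M)^2>1$, the function $\psi$ is concave and is minimized at a vertex of $\mathcal H$. A vertex $h$ assigns signs to the vertices of $\mathcal G'$, and

$$\psi(h)=-0.44\|E\|_F^2+2.88\eta\,\mathrm{tr}(\Gamma h^2)-1.44\eta^2\,\mathrm{tr}(\Gamma h\Gamma h).$$

If $\mathcal G'$ has $e'$ edges, then $\mathrm{tr}(\Gamma h^2)=2e'-4\,\mathrm{cut}(h)$. The last term is at most $1.44\eta^2k^4<0.08\eta$ in absolute value. Lemma 2(i) thus gives an efficiently computable number $F_0$ with

$$\big|\min F-F_0+5.76\,\epsilon^2\eta\,\mathrm{maxcut}(\mathcal G')\big|\le0.1\,\epsilon^2\eta.$$

Form $X$ as in Section 2.2. By Lemma 1(iii), rounding its entries to $O(\log v)$ bits changes (4) by at most $\epsilon^2\eta$, uniformly in $\Omega$. Evaluating the objective at any $\epsilon^2\eta$-optimal point then determines the maximum cut.

The reduction is deterministic and takes polynomial time. Since $r/\log^4r\asymp N$, all the assertions follow. ∎

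**Remark** (Standardized data). Kundu and Risk center and scale the columns of $X$. When $D=bI$, the instances above can be given this form before rounding. On the $j$th pair of nodes, write the reciprocal of $2(a-1)\epsilon(A^{-1})_{jj}$ as $d_j-\gamma_j(d)$. Schur's formula gives $\gamma_j=y^TK^{-1}y+O^*(\epsilon)$, with the same order of error for first derivatives in $d$. Here $K\succeq kI$ is a principal submatrix of $Q_0/\epsilon$, and $y$ is a fixed vector with $\|y\|^2\le k/m$.

It follows that $d\mapsto(2k+1)\mathbf 1+\gamma(d)$ maps $[2k,2k+2]^p$ into itself and contracts the maximum norm by a factor of at most $1/2$. At its fixed point, $A^{-1}$ has constant diagonal. Now choose $U^T\mathbf 1=0$ in Section 2.2 and rescale $X$, which only rescales $\lambda$ and $\Omega$.

## APPENDIX C | PROOFS OF THEOREMS 4 AND 2(ii)

We use two published bounds.

- **Latała (2005).** A random matrix $Z$ with independent centered entries satisfies
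$$\mathbb E\|Z\|\le C\Big\{\max_j\Big(\sum_l\mathbb EZ_{jl}^2\Big)^{1/2}+\max_l\Big(\sum_j\mathbb EZ_{jl}^2\Big)^{1/2}+\Big(\sum_{j,l}\mathbb EZ_{jl}^4\Big)^{1/4}\Big\}.$$
- **Gordon (1988), with Gaussian concentration.** Let $\mathcal T$ be a set of unit vectors of width $w=\mathbb E\sup_{x\in\mathcal T}\langle g,x\rangle$, where $g$ is standard Gaussian. If $\mathcal A$ has $s$ independent standard Gaussian rows, then $\inf_{x\in\mathcal T}\|\mathcal Ax\|\ge\sqrt{s-1}-w-t$ with probability at least $1-e^{-t^2/2}$.

**Lemma 4.** *Fix $Y_*\succ0$ with $\mathrm{tr}\,Y_*\le\tau$, and let $s\ge C(1+\tau^2)$. With probability at least $0.85$, every $Y\succ0$ with $\mathrm{tr}\,Y\le\tau$ satisfies*

$$\|Y-Y_*\|_F^2\le\max\big\{\tfrac14\mathcal S(Y,Y_*),\ \|\mathcal A(Y-Y_*)\|^2\big\}.$$

**Proof.** By rotation invariance, assume $Y_*=R^2=\mathrm{diag}(y_1\ge\dots\ge y_v)$ with $R\succ0$. Then $y_j\le\tau/j$. Put $M=(R^{-1}YR^{-1})^{1/2}$. We have

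$$Y-Y_*=R(M-I)(M+I)R,\qquad\|(M+I)R\|_F\le2\sqrt\tau.$$

Also $\|M-I\|_F^2\le\mathcal S(Y,Y_*)$, because $(\sqrt x-1)^2\le x-1-\log x$.

A standard Gaussian functional on symmetric matrices can be written as $\langle Z,\cdot\rangle$, where $Z$ is *lower triangular* with independent centered normal entries of variance at most 2. Hence

$$|\langle Z,Y-Y_*\rangle|\le2\sqrt\tau\,\|RZ\|\,\mathcal S(Y,Y_*)^{1/2}.$$

The variances in row $j$ of $RZ$ sum to at most $2jy_j\le2\tau$. Those in any column also sum to at most $2\tau$. The fourth moments sum to at most $12\sum_jjy_j^2\le12\tau^2$. Latała's bound gives $\mathbb E\|RZ\|\le C\sqrt\tau$.

Therefore the unit directions of those $Y-Y_*$ with $\mathcal S(Y,Y_*)\le4\|Y-Y_*\|_F^2$ form a set of width at most $C\tau$. By Gordon's bound with $t=2$, with probability at least $0.85$ we have $\|\mathcal Ax\|\ge1$ throughout that set. ∎

**Proof of Theorem 4.** The matrix $U$ has at most $2r$ entries, and $z$ has $O(1+r)$ coordinates. This gives the stated number of programs.

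Fix a stationary point, with coordinates $\Theta_*$. By (3),

$$\mathrm{tr}\{(I+\Theta_*)^{-1}\Theta_*\}\le v/a.$$

So at most $2v/a$ eigenvalues of $\Theta_*$ exceed 1. Also $\|\Theta_*\|\le L^3$ by Lemma 1(ii). For some grid point $U$, the matrix $UU^T$ is therefore within $1/4$ in spectral norm of the part of $\Theta_*$ belonging to those eigenvalues. For this $U$,

$$B+I/4\preceq I+\Theta_*\preceq4.5B,\qquad\mathrm{tr}\,Y_*\le4.5\sqrt r.$$

By Markov's inequality, $\|\mathcal AY_*\|\le2\tau\sqrt s$ with probability at least $3/4$. With probability at least $0.6$, this event and that of Lemma 4 both hold. Choose $z$ within $\zeta$ of $\mathcal AY_*$. Then $Y_*\in\mathcal C_{U,z}$, and $\|\mathcal A(Y-Y_*)\|\le3\zeta$ on that set.

Let $\phi(Y)=a\log\det(I+\Theta)$. This function is concave. Its second derivative in a direction $\dot Y$ has absolute value

$$a\|(I+\Theta)^{-1/2}\dot\Theta(I+\Theta)^{-1/2}\|_F^2,$$

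which is at most $\|\dot Y\|_F^2$ when $I+\Theta\succeq B$. So $\nabla\phi$ is 1-Lipschitz on $\mathcal C_{U,z}$.

Let $\mathcal B(Y)$ be $F(Y)-F(Y_*)$ with $\phi$ replaced by its tangent at $Y_*$. Concavity and stationarity give, respectively,

$$\mathcal B(Y)\ge F(Y)-F(Y_*),\qquad\mathcal B(Y)\ge\mathcal S(Y,Y_*).\tag{14}$$

Let $Y_j$ be the iterates and $d_j=\|Y_j-Y_*\|_F$, so that $d_0\le2\tau$. Comparing $Y_{j+1}$ with the feasible point $Y_*$ in step (2) gives

$$\mathcal B(Y_{j+1})\le\langle\nabla\phi(Y_*)-\nabla\phi(Y_j),\,Y_{j+1}-Y_*\rangle+\zeta^2\le d_jd_{j+1}+\zeta^2.$$

By Lemma 4 and (14),

$$d_{j+1}^2\le\max\{(d_jd_{j+1}+\zeta^2)/4,\ 9\zeta^2\}.$$

Hence $d_{j+1}\le\max(d_j/3,3\zeta)$. The last two iterates are within $3\zeta$ of $Y_*$, so the last has $\mathcal B\le10\zeta^2=\delta$. Both conclusions follow from (14), since Stein's loss is invariant under congruence. ∎

The constraints hold at $Y_*$ with the slack shown above, and (3) gives $\Omega_*\succeq I/(av\|A^{-1}\|)$. The relevant feasible set thus contains a ball of radius inverse polynomial in $L$, $a$, $1/\delta$ and $\|\mathcal A\|$. The ellipsoid method therefore solves each of the relevant programs in polynomial time.

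**Proof of Theorem 2(ii).** Take $\delta=\xi^2/20$. If $\mathcal S(\Omega,\Omega_*)\le\delta$, every eigenvalue $x$ of $\Omega_*^{-1}\Omega$ has $|\log x|<\xi/2$. A stored matrix therefore approximates at most one member of a $\xi$-separated family of stationary points. By Theorem 4, each member is approximated with probability at least $1/2$. Taking expectations, the family has at most twice as many members as the number of pairs $(U,z)$. ∎
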